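# Out-of-Bag Estimation with Arbitrary Base Learners: Exponential Bounds for Averages and Worst-Case Rates for Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breiman claimed, on empirical grounds, that the out-of-bag estimate is as accurate as a test set of the size of the training set. We determine how much of this claim holds when nothing is assumed about the base learner or the distribution. Let $n$ be the number of examples and $B$ the number of base predictors. For smooth losses and $B\ge n$, the claim is true up to a constant factor, at every confidence level. For the error of a majority vote it is false. Measured against the true error of the votes it evaluates, the estimate then has worst-case mean squared error $\min\{1,\sqrt{\min(n,B)}\,\log(2B)/n\}$, up to a factor $\log n$. In particular it is uniformly consistent when $\log B=o(\sqrt n)$, and it is not when $\log B\ge\sqrt n\log n$.

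## 1 Introduction

A learning algorithm is run $B$ times, each time on a random resample of the same $n$ examples, and the resulting predictors are combined by an average or a vote. Each example is absent from a constant fraction of the resamples, so it can serve as a test point for the predictors that never saw it. The mean of these $n$ test losses is the *out-of-bag* estimate. We ask how accurate it is when the learning algorithm is arbitrary.

### 1.1 Motivation

The out-of-bag estimate is the standard way to assess and tune a random forest. Its usual justification is the statement of Breiman (2001), based on the experiments of Breiman (1996), that it is "as accurate as using a test set of the same size as the training set". The $n$ losses are however far from independent, since every test point is a training point for the other tests. Later experiments found cases where the estimate is noticeably wrong (Bylander, 2002; Janitza and Hornung, 2018).

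Estimates that reuse the sample in this way sometimes have distribution-free guarantees. The Good–Turing estimator of the missing mass has exponential tails at scale $n^{-1/2}$ (McAllester and Schapire, 2000). The leave-one-out estimate has mean squared error $O(\sqrt k/n)$ for the $k$-nearest neighbor vote, and $O(n^{-1/2})$ for certain kernel votes (Devroye and Wagner, 1979a,b, following Rogers and Wagner, 1978). These results rest on the explicit form of the rule. General results rest on stability, see Elisseeff et al. (2005) for randomized algorithms and Feldman et al. (2026) for a recent treatment.

Soloff et al. (2024) proved that bagging makes the *mean* prediction of any bounded learner stable, see also Barber and Samworth (2026). Combined with variance bounds for cross-validation (Kale et al., 2011; Bayle et al., 2020), this gives a mean squared error of order $1/n$ for Lipschitz losses and infinite ensembles. Two questions remain.

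The first concerns high confidence. The exponential bounds of Feldman and Vondrák (2019) and Bousquet et al. (2020) require uniform stability, whereas one example can move a bagged prediction by a constant. The squared loss is a special case, because it expands over pairs of predictors (Du et al., 2024).

The second concerns classification, the case that Breiman had in view. The sign of a stable quantity need not be stable. Bounds built from the out-of-bag errors of single predictors or of pairs control the error of the vote only up to a constant factor (Masegosa et al., 2020). To our knowledge, no rate was known for the out-of-bag vote without a margin or stability assumption.

### 1.2 Setting and Notation

The examples $Z_i=(X_i,Y_i)$, $i\in[n]$, are independent with law $P$. A *bag* is a random sequence $r$ of indices, drawn by one of two schemes:

- (i) *bootstrap*: $n$ draws from $[n]$ with replacement;
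- (ii) *subsampling*: $m$ draws without replacement, where $n/3\le m\le 2n/3$.

The base learner is any measurable map from a finite sequence of examples and a random seed to a function with values in $[-1,1]$. Independent bags $r_1,\dots,r_B$ and seeds produce predictors $f_1,\dots,f_B$, which we call *trees* for short. For $J\subset[B]$ let $F_J$ be the average of $(f_b)_{b\in J}$, with $F_\emptyset=0$. Let $J_i=\{b: i\notin r_b\}$.

Given a loss $\ell(u,y)\in[0,1]$, write $R(F)=\int \ell(F(x),y)\,dP(x,y)$ and

$$
\hat L=\frac1n\sum_{i=1}^n \ell\big(F_{J_i}(X_i),Y_i\big),\qquad 
\bar L=\frac1n\sum_{i=1}^n R(F_{J_i}),\qquad L=R(F_{[B]}).
$$

Thus $\hat L$ is the out-of-bag estimate and $L$ is the risk of the whole forest. The quantity $\bar L$ is the usual target of cross-validation, namely the mean risk of the predictors that are evaluated. It is also the exact risk of the randomized predictor that answers each query with $F_{J_i}$ for a uniformly drawn $i$.

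In the *voting case*, labels and trees take values in $\{-1,1\}$ and $\ell(u,y)=\chi(yu)$, where $\chi(v)=(1-\operatorname{sgn}v)/2$. A tie therefore costs $1/2$.

We put $\nu=\min(n,B)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We assume throughout that $n$ exceeds an absolute constant. In both schemes $\mathbb P(i\notin r)$ then lies in $[1/3,2/3]$, and the events $\{i\notin r\}$ are negatively correlated.

### 1.3 Contribution and Content of the Paper

In Section 2 we prove that, for smooth losses, $|\hat L-L|$ is at most of order $\sqrt{\log(2/\delta)/\nu}$ with probability $1-\delta$. For $B\ge n$ this is the accuracy of an independent test set of size $n$. Lipschitz losses cost an additional factor $\sqrt{\log n}$.

Section 3 contains the main result. In the voting case, for every learner and every distribution,

$$
\mathbb E(\hat L-\bar L)^2\le C\,\frac{\sqrt{\nu}\,\log(2B)}{n}.
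$$

Up to the logarithm, the rates of Devroye and Wagner thus extend from votes that are linear in the labels to votes of arbitrary bagged classifiers.

In Section 4 we show that this rate is optimal up to a factor $\log n$. Bagged histogram classifiers already have a mean squared error of order $\sqrt\nu$ times that of a test set. We also show that $\bar L$ cannot be replaced by $L$ for votes, even with infinitely many trees. Technical proofs are in the appendices.

## 2 Averaged Predictions

We first relate the out-of-bag predictions to U-statistics and recall their stability (Section 2.1). We then write the estimation error as an average of martingales (Section 2.2).

### 2.1 Stability and Reduction to U-statistics

The first lemma is, up to its constant, the stability bound of Soloff et al. (2024). Both lemmas of this subsection are proved in Appendix A.

**Lemma 1.** *Let $r$ be a random subset of a finite set $I$, with a permutation-invariant law. Suppose that the events $\{j\notin r\}$ have probability $q>0$ and nonpositive correlations. Then every random variable $\xi\in[-1,1]$ satisfies*

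$$
\sum_{j\in I}\big(\mathbb E[\xi\mid j\notin r]-\mathbb E\xi\big)^2\le 2/q .
$$

Define the mean predictions

$$
H(x)=\mathbb E[f_1(x)\mid Z_1,\dots,Z_n],\qquad H_i(x)=\mathbb E[f_1(x)\mid Z_1,\dots,Z_n,\ i\notin r_1].
$$

A *kernel of order $m$* is a function $\Lambda(z_1,\dots,z_m;x)\in[-1,1]$ that is symmetric in the $z_j$. For $|I|\ge m$, let $U_I(x)$ be its average over all $m$-subsets of the examples indexed by $I$. We write $U_{-i}=U_{[n]\setminus\{i\}}$.

**Lemma 2.** *In both schemes there is a kernel of order $m\le 0.8n$ such that $|H_i(x)-U_{-i}(x)|\le e^{-cn}$ for all samples, all $i$ and all $x$.*

For $|I|\ge0.9n$, symmetry and Lemma 1 with $q\ge1/9$ give, at every $x$,

$$
\sum_{j\in I}(U_{I\setminus\{j\}}-U_I)=0,\qquad \sum_{j\in I}(U_{I\setminus\{j\}}-U_I)^2\le18. \tag{1}
$$

### 2.2 An Exponential Inequality

**Theorem 1.** *Suppose that $u\mapsto\ell(u,y)$ has a $\beta$-Lipschitz derivative on $[-1,1]$ for every $y$. Then for every base learner, every $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

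$$
|\hat L-L|\le C(1+\beta)\sqrt{\frac{\log(2/\delta)}{\nu}}.
$$

*If $u\mapsto \ell(u,y)$ is only $\lambda$-Lipschitz, the same holds with $\lambda\sqrt{\log n}$ in place of $\beta$.*

The proof averages over permutations of the sample, as in Hoeffding (1963), but the object being averaged is a martingale.

**Proof.** Let $\|V\|=\inf\{s>0:\mathbb E e^{V^2/s^2}\le2\}$. This is a norm, and it suffices to bound $\|\hat L-L\|$. In the smooth case $\ell$ is $\lambda$-Lipschitz with $\lambda=1+2\beta$. With the kernel of Lemma 2, put

$$
W=\frac1n\sum_{i=1}^n\Big(\ell\big(U_{-i}(X_i),Y_i\big)-R(U_{-i})\Big).
$$

We first compare $\hat L-L$ with $W$. One has $|J_i|\ge B/6$ except with probability $e^{-cB}$. Hoeffding's inequality, applied conditionally on the sample and on $J_i$, therefore gives $\|F_{J_i}(X_i)-H_i(X_i)\|\le C/\sqrt B$. Likewise $\|F_{[B]}(x)-H(x)\|\le C/\sqrt B$ for each $x$. Lemma 1 gives $\frac1n\sum_i|H_i(x)-H(x)|\le\sqrt{6/n}$. By Lemma 2 and the triangle inequality,

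$$
\|\hat L-L-W\|\le C\lambda/\sqrt\nu. \tag{2}
$$

Let $k_0=\lceil0.9n\rceil$ and $w_k=(k-k_0+1)/(n-k_0)$, so that $w_{k_0-1}=0$ and $w_{n-1}=1$. Let $\ell_{k_0-1},\dots,\ell_{n-1}$ be losses with values in $[0,1]$, chosen below, such that $\ell_k$ has a $\beta_k$-Lipschitz derivative. For $k_0\le k<n$, $|I|=k$ and $z=(x,y)$, define

$$
\psi_k(I,z)=w_k\,\ell_k\big(U_I(x),y\big)-\frac{w_{k-1}}k\sum_{j\in I}\ell_{k-1}\big(U_{I\setminus\{j\}}(x),y\big).
$$

Expand $\ell_k(U_{I\setminus\{j\}}(x),y)$ around $U_I(x)$. By (1) the first-order terms cancel, and

$$
|\psi_k|\le \frac Cn+\sup|\ell_k-\ell_{k-1}|+\frac{9\beta_k}k=:c_k .
$$

The sum

$$
M=\sum_{k=k_0}^{n-1}\Big(\psi_k([k],Z_{k+1})-\int\psi_k([k],z)\,dP(z)\Big)
$$

is a sum of martingale differences, so the Azuma–Hoeffding inequality gives $\|M\|\le C(\sum_k c_k^2)^{1/2}$.

Now average $M$ over all permutations of the sample. In the $k$-th term, $Z_{k+1}$ becomes $Z_i$ for a uniform $i$, and $[k]$ becomes a uniform $k$-subset of $[n]\setminus\{i\}$. Let $A_{i,k}(z)$ be the mean of $\ell_k(U_I(x),y)$ over these subsets. The mean of $\psi_k(I,z)$ over them is $w_kA_{i,k}(z)-w_{k-1}A_{i,k-1}(z)$. The sum over $k$ telescopes to $\ell_{n-1}(U_{-i}(x),y)$.

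The average of $M$ is therefore $W$ with $\ell_{n-1}$ in place of $\ell$. All permuted copies of $M$ have the same law, hence

$$
\|W\|\le C\Big(\sum_kc_k^2\Big)^{1/2}+C\sup|\ell-\ell_{n-1}|. \tag{3}
$$

In the smooth case take $\ell_k=\ell$. Then $c_k\le C(1+\beta)/n$, and (2) and (3) give the result.

In the Lipschitz case, extend $\ell(\cdot,y)$ by constants outside $[-1,1]$. Let $\ell_k$ be its convolution with a centered Gaussian of variance $\sigma_k^2=(n-k)/n$. Then

$$
\beta_k\le\frac\lambda{\sigma_k},\qquad \sup|\ell_k-\ell_{k-1}|\le\lambda(\sigma_{k-1}-\sigma_k)\le\frac{\lambda}{n\sigma_k},\qquad \sup|\ell-\ell_{n-1}|\le\frac{\lambda}{\sqrt n}.
$$

Thus $\sum_kc_k^2\le C(1+\lambda^2\log n)/n$, and we conclude in the same way. ∎

For $B\ge n$ the smooth-loss rate cannot be improved, as a learner that ignores its input shows. By a union bound, choosing among $N$ such forests by their out-of-bag estimates costs $O((1+\beta)\sqrt{\log(2N/\delta)/n})$ in risk.

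Theorem 1 says nothing about the voting case, where the loss jumps at zero and the mean prediction may lie close to zero. That case needs a different argument.

## 3 Majority Votes

We work in the voting case and put

$$
\tau(u)=\tanh(\sqrt B\,u).
$$

In Section 3.1 we show that the randomness of the trees replaces the sign by $\tau$. In Section 3.2 we bound the sensitivity of $\tau$ applied to a U-statistic. Section 3.3 combines the two.

### 3.1 From the Finite Forest to a Smoothed Sign

We need some estimates on votes with abstentions, proved in Appendix A.

**Lemma 3.** *Let $q\in[0.1,0.9]$ and $u\in[-1,1]$. Let $S_M$ be a sum of $M$ independent variables, each equal to $0$ with probability $1-q$ and to $\pm1$ with probability $q(1\pm u)/2$. For an integer $a$, put $\varphi_a(u)=\mathbb E\chi(a+S_M)$. Then $\varphi_a$ is nonincreasing and $|\varphi_a'|\le C\sqrt M$. Moreover $\varphi_0(0)=1/2$ and*

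$$
|\varphi_0'(u)|\le C\sqrt M e^{-4\sqrt M|u|},\qquad \big|\varphi_0(u)-\tfrac12\big|\ge c\min(1,\sqrt M|u|).
$$

Replacing one example changes a constant fraction of the trees in an arbitrary way, so the realized vote is not stable. The next lemma uses the fact that, for two test points, the trees that matter in this change form disjoint groups.

**Lemma 4.** *One has*

$$
\mathbb E(\hat L-\bar L)^2\le\frac1n+C\sup_x\mathbb E\big(\tau(H_1(x))-\tau(H_2(x))\big)^2 .
$$

**Proof.** Let $g_i=\ell(F_{J_i}(X_i),Y_i)-R(F_{J_i})$. By exchangeability, the left side is at most $1/n+|\mathbb Eg_1g_2|$.

Fix the bags, the seeds and $Z_3,\dots,Z_n$. The loss of $F_{J_1}$ at a point $z$ is then a function $e_1(z;Z_2)$, and that of $F_{J_2}$ is a function $e_2(z;Z_1)$. With independent copies $Z_1',Z_2'$, set

$$
\Delta_1=e_1(Z_1;Z_2)-e_1(Z_1;Z_2'),\qquad \Delta_2=e_2(Z_2;Z_1)-e_2(Z_2;Z_1').
$$

Expanding both products into four terms and renaming variables, as in Rogers and Wagner (1978), gives $\mathbb Eg_1g_2=\mathbb E\Delta_1\Delta_2$.

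Sort the trees into three classes:

- class 0 if the bag contains neither 1 nor 2;
- class 1 if it contains 2 but not 1;
- class 2 if it contains 1 but not 2.

A tree whose bag contains both indices is put in class 1 or 2 by a fair coin. Let $\mathcal D$ be generated by the sample and the two copies. Let $\mathcal G$ be generated by $\mathcal D$, the classes, and the bags and seeds of class 0.

Given $\mathcal G$, the variable $\Delta_1$ depends only on the trees of class 1, and $\Delta_2$ only on those of class 2. They are therefore conditionally independent. With $\bar\Delta=\mathbb E[\Delta_1\mid\mathcal G]$, the Cauchy–Schwarz inequality and symmetry give

$$
|\mathbb Eg_1g_2|\le\mathbb E\bar\Delta^2 .
$$

Let $u=Y_1H_1(X_1)$. Let $h$ be the mean, given $\mathcal D$, of $Y_1f_b(X_1)$ for a bag containing 2 but not 1. Let $u'$ and $h'$ be the same quantities with $Z_2'$ in place of $Z_2$. Then $u-u'=p'(h-h')$, where $p'=\mathbb P(2\in r\mid1\notin r)\ge1/3$.

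A tree of class 1 abstains from the vote at $Z_1$ if its bag contains 1. In both schemes this has conditional probability in $[0.1,0.9]$. Hence $\bar\Delta=\varphi_a(h)-\varphi_a(h')$, where $M\le B$ is the size of class 1 and $a$ is the sum of $Y_1f_b(X_1)$ over class 0. By Lemma 3, $\bar\Delta$ does not change sign given $\mathcal D$, and

$$
|\bar\Delta|\le C\min(1,\sqrt B|u-u'|).
$$

On the other hand $\mathbb E[\bar\Delta\mid\mathcal D]=\varphi_0(u)-\varphi_0(u')$, now with $M=B$ and $q=\mathbb P(1\notin r)$. Let $\mathcal I$ be the interval with endpoints $\sqrt Bu$ and $\sqrt Bu'$. We obtain

$$
\mathbb E[\bar\Delta^2\mid\mathcal D]\le C\min(1,|\mathcal I|)\int_{\mathcal I}e^{-4|v|}dv\le C\Big(\int_{\mathcal I}e^{-2|v|}dv\Big)^2\le C\big(\tau(u)-\tau(u')\big)^2 .
$$

The second inequality uses $\min(1,|\mathcal I|)\max_{\mathcal I}e^{-2|v|}\le e^2\int_{\mathcal I}e^{-2|v|}dv$. The third uses $\tanh'(v)\ge e^{-2|v|}$.

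Finally, $\tau$ is odd, and given $Z_1=(x,y)$ the pair $(yu,yu')$ has the law of $(H_1(x),H_2(x))$. ∎

Since $\tau$ is $\sqrt B$-Lipschitz, Lemmas 1 and 4 already give a bound $CB/n$. This is void for $B\ge n$. To improve it, we show that the mean vote is seldom both close to zero and sensitive to the data.

### 3.2 Sensitivity of a Thresholded U-statistic

We use the asymptotic form of a conjecture of Gotsman and Linial (1994).

**Lemma 5.** *Let $p$ be a polynomial of degree at most $d$ on $\{-1,1\}^K$, and let $x$ be uniform. The expected number of coordinates whose flip changes $\mathbf 1\{p(x)>0\}$ is at most $6d\sqrt K$.*

Kane (2014) obtained the correct exponent of $K$ for fixed $d$, but our degree grows with $B$. Neither the uniform bound nor its proof is ours. We recall both from a preprint of OpenAI (2026), which we cite from memory, and so we give the argument in full in Appendix B.

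The next lemma, proved in Appendix A, says that a U-statistic is close to having low degree and responds almost linearly to deletions. We fix $x$, drop it from the notation, and put $D_j=U_{-j}-U_{[n]}$.

**Lemma 6.** *Consider a kernel of order $m\le0.8n$. Let $A\subset[n]$ have size $s\le n/100$, and let $I=[n]\setminus A$.*

*(a) For every $d\ge1$ there is a symmetric function $Q$ of $(Z_j)_{j\in I}$, which is a sum of terms each depending on at most $d$ examples, such that $\mathbb E(U_I-Q)^2\le0.81^d$.*

*(b) One has $\mathbb E\big(U_I-U_{[n]}-\sum_{j\in A}D_j\big)^2\le C(s/n)^2$.*

**Proposition 1.** *For every kernel of order $m\le0.8n$,*

$$
\mathbb E\big(\tau(U_{-1})-\tau(U_{-2})\big)^2\le C\,\frac{\sqrt\nu\,\log(2B)}n .
$$

**Proof.** Let $s=\max(1,\lfloor n/(100B)\rfloor)$ and $K=\lfloor(n-s)/s\rfloor$, so that $c\nu\le K\le C\nu$. For a set $I$ of size $n-s$ and a block $G\subset I$ of size $s$, put

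$$
V=\mathbb E\operatorname{Var}\big(\tau(U_I)\mid Z_j,\ j\in I\setminus G\big).
$$

This number does not depend on the choice of $I$ and $G$. We first bound $V$. We then show that one example has at most $C/s$ times the influence of a block.

*Influence of a block.* We group coordinates as in Peres (2004). Choose $K$ disjoint blocks of size $s$ in $I$, and draw an independent copy of the sample. For $\omega\in\{-1,1\}^K$, let $Z^\omega$ use the original or the copy on block $l$ according to $\omega_l$. Take $Q$ from Lemma 6(a) with $d=\lceil10\log(2B)\rceil$. Given both samples, $Q(Z^\omega)$ is a polynomial of degree at most $d$ in $\omega$.

We have $\int\tau'=2$ and

$$
(\tau(u)-\tau(v))^2\le2\int\big|\mathbf 1\{u>\theta\}-\mathbf 1\{v>\theta\}\big|\,\tau'(\theta)\,d\theta .
$$

Let $\omega$ be uniform, and let $\omega^l$ be $\omega$ with coordinate $l$ flipped. Applying Lemma 5 for each $\theta$ gives

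$$
\sum_{l=1}^K\mathbb E\big(\tau(Q(Z^\omega))-\tau(Q(Z^{\omega^l}))\big)^2\le24\,d\sqrt K .
$$

Each term equals twice the analogue of $V$ for $Q$. Since $\tau$ is $\sqrt B$-Lipschitz,

$$
V\le\frac{24d}{\sqrt K}+2B\cdot0.81^d\le\frac{C\log(2B)}{\sqrt\nu}. \tag{4}
$$

If $s=1$, then $\nu\ge n/200$ and the quantity to be bounded is $2V$, so we are done. Assume from now on that $s\ge2$. Then $\nu=B$, and $\eta=s/n$ lies between $1/(200B)$ and $1/(100B)$.

*From a block to one example.* Let $\pi$ be a uniform permutation of $[n]$ and let $\varepsilon$ be uniform on $\{0,1\}^s$, independent of each other and of the sample. The set

$$
A(\varepsilon)=\{\pi(2l-\varepsilon_l):1\le l\le s\}
$$

contains one index from each of $s$ random disjoint pairs.

Condition on $\pi$ and on the $n-2s$ examples outside the pairs. For every $\varepsilon$, the complement of $A(\varepsilon)$ consists of these examples and $s$ independent new ones. The conditional mean of $\tau(U_{[n]\setminus A(\varepsilon)})$ is thus the same for all $\varepsilon$, and the mean squared deviation from it is $V$. It follows that $\mathbb E\operatorname{Var}_\varepsilon\tau(U_{[n]\setminus A(\varepsilon)})\le V$.

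Put $\Gamma(\varepsilon)=\tau\big(U_{[n]}+\sum_{j\in A(\varepsilon)}D_j\big)$. Lemma 6(b) gives

$$
\mathbb E\operatorname{Var}_\varepsilon\Gamma\le2V+CB\eta^2\le2V+C/B. \tag{5}
$$

Let $\partial_l\Gamma$ be the value of $\Gamma$ at $\varepsilon_l=1$ minus its value at $\varepsilon_l=0$. Bessel's inequality on the cube and symmetry give

$$
\mathbb E\operatorname{Var}_\varepsilon\Gamma\ge\frac14\sum_{l=1}^s\mathbb E(\mathbb E_\varepsilon\partial_l\Gamma)^2=\frac s4\,\mathbb E(\mathbb E_\varepsilon\partial_1\Gamma)^2. \tag{6}
$$

Write $j=\pi(1)$, $j'=\pi(2)$ and $T=\sum_{l\ge2}D_{\pi(2l-\varepsilon_l)}$. Then

$$
\partial_1\Gamma=\tau(U_{-j}+T)-\tau(U_{-j'}+T).
$$

Since $\tanh'(u+v)\ge e^{-2|v|}\tanh'(u)$, this difference has the sign of $\tau(U_{-j})-\tau(U_{-j'})$ and at least $e^{-2\sqrt B|T|}$ times its magnitude.

Given the sample, $j$ and $j'$, the variable $T$ is a sum of $s-1$ draws without replacement from the remaining $n-2$ values $D_i$. By (1) and $(s-1)/(n-2)\le\eta$, its conditional second moment is at most

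$$
18\eta+\eta^2(D_j+D_{j'})^2\le19\eta\le1/B .
$$

By Jensen's inequality the conditional mean of $e^{-2\sqrt B|T|}$ is at least $e^{-2}$. A second application gives

$$
\mathbb E(\mathbb E_\varepsilon\partial_1\Gamma)^2\ge e^{-4}\,\mathbb E\big(\tau(U_{-1})-\tau(U_{-2})\big)^2 .
$$

With (4), (5) and (6), the last expectation is at most $C\log(2B)/(s\sqrt B)$. Since $s\ge n/(200B)$, the proof is complete. ∎

### 3.3 The Distribution-Free Bound

**Theorem 2.** *In the voting case, for both schemes, every base learner, every $P$ and every $B\ge1$,*

$$
\mathbb E(\hat L-\bar L)^2\le C\,\frac{\sqrt{\min(n,B)}\,\log(2B)}n .
$$

**Proof.** The bound is trivial if $B>e^{\sqrt n}$. Otherwise Lemma 2 gives $|\tau(H_i(x))-\tau(U_{-i}(x))|\le\sqrt Be^{-cn}\le C/n$. The claim then follows from Lemma 4 and Proposition 1. ∎

A forest with polynomially many trees thus has root mean squared error $O(n^{-1/4}\sqrt{\log n})$, however unstable the trees are and however many votes are nearly tied.

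## 4 Lower Bounds

We stay in the voting case and show that neither the rate nor the target in Theorem 2 can be much improved.

### 4.1 Optimality of the Rate

**Theorem 3.** *For both schemes and every $B\ge1$, there are a base learner and a distribution such that $L=\bar L=1/2$ and*

$$
\mathbb E(\hat L-\bar L)^2\ge c\,\min\Big\{1,\ \frac{\sqrt{\nu}}n\Big(1+\frac{\log B}{\log n}\Big)\Big\}.
$$

A test set of size $n$ has mean squared error $1/(4n)$ here, so Breiman's claim fails by a polynomial factor. The first construction below is a bagged form of the classical observation that leave-one-out fails for a majority rule on a balanced sample.

**Proof.** In both constructions the labels are fair signs independent of the inputs, so every classifier has error $1/2$.

*The bound $c\sqrt\nu/n$.* Let $X$ be uniform on $\lceil2n/\nu\rceil$ cells. In each cell, the learner predicts the majority label of its bag, counted with multiplicities, and it breaks ties by a fair coin.

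For a cell $e$, let $T_e=\sum_{i:X_i=e}Y_i\operatorname{sgn}F_{J_i}(e)$. Then $\hat L-\frac12=-\frac1{2n}\sum_eT_e$. The label $Y_i$ affects neither $F_{J_i}$ nor the predictions in other cells, so $\mathbb ET_eT_{e'}=0$ for $e\ne e'$. It therefore suffices to prove $\mathbb ET_e^2\ge c\nu^{3/2}$.

The size of a cell is binomial, with parameter at most $1/2$ and mean between $\nu/3$ and $\nu/2$. With probability at least $c$ it is a positive even number $2k$ with $c\nu\le k\le C\nu$. With conditional probability at least $c/\sqrt k$, the cell then holds $k$ labels of each sign. Fix such a sample and a point $i$ of the cell, and consider a bag conditioned not to contain $i$.

Single out one point of the cell with label $-Y_i$, and let $N$ be its multiplicity in the bag. For the other $2k-2$ points, let $M$ be their total multiplicity, and let $D$ be the sum of the $Y_iY_j$ counted with multiplicity. Then $Y_iH_i(e)=\mathbb E\operatorname{sgn}(D-N)$.

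Given $(N,M)$, the variable $(D+M)/2$ is a symmetric binomial or hypergeometric variable. Hence $D$ is symmetric and unimodal on its lattice, with variance at most $M$. Chebyshev's inequality gives $\mathbb P(|D|\le1\mid N,M)\ge c/\sqrt{M+1}$, and so

$$
\mathbb E[\operatorname{sgn}(D-N)\mid N,M]=-\mathbb P(-N\le D<N\mid N,M)\le-\frac{c\,\mathbf 1\{N\ge1\}}{\sqrt{M+1}} .
$$

Since $\mathbb P(N\ge1)\ge1/3$ and $\mathbb EM\le4k$, the event $\{N\ge1,\ M\le24k\}$ has probability at least $1/6$. Therefore $Y_iH_i(e)\le-c/\sqrt k\le-c/\sqrt B$.

By Lemma 3, each point of the cell has expected out-of-bag loss at least $1/2+c$. On such samples $\mathbb E[T_e\mid Z_1,\dots,Z_n]\le-ck$, which gives $\mathbb ET_e^2\ge c\nu^{3/2}$.

*The dependence on $\log B$.* Let

$$
d=\min\big\{\lfloor\sqrt n\rfloor,\ \lfloor\log B/(2\log(2n))\rfloor\big\}.
$$

If $d=0$, the first construction proves the theorem. Otherwise $\nu=n$, and it suffices to obtain the lower bound $cd/\sqrt n$.

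Let $X$ be uniform on $[0,1]$, so that the learner can recognize repeated examples. Let $S=\sum_jY_j$, let $\Sigma$ consist of $d$ possible values of $S$ closest to zero, and put $Q(t)=\prod_{\sigma\in\Sigma}(t-\sigma)$. By parity, $|Q(S-Y_i)|\ge1$.

Using $Y_j^2=1$, expand $Q(S-Y_i)$ as a symmetric multilinear polynomial in $(Y_j)_{j\ne i}$. The absolute values of its coefficients sum to at most $(2n)^d$. Hence

$$
(2n)^{-d}Q(S-Y_i)=\sum_{t=0}^d a_t\,m_{i,t},\qquad\sum_t|a_t|\le1,
$$

where $m_{i,t}$ is the mean of the products of $t$ labels with distinct indices other than $i$.

The learner outputs a random constant in $\{-1,1\}$. If its bag has at least $d$ distinct examples, with labels $y_1,y_2,\dots$ in order of first appearance, this constant has mean $\sum_ta_t\,y_1\cdots y_t$. Otherwise it has mean zero. Then $H_i=\rho\,(2n)^{-d}Q(S-Y_i)$ for some $\rho\ge1/2$, and so $\sqrt B|H_i|\ge1/2$.

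If $S\in\Sigma$, then $Q(S-1)$ and $Q(S+1)$ have opposite signs, so $Y_iH_i$ has the same sign for all $i$. By Lemma 3 the conditional mean of $\hat L$ is then at distance at least $c$ from $1/2$. Finally $\mathbb P(S\in\Sigma)\ge cd/\sqrt n$. ∎

### 4.2 The Vote of the Whole Forest

An out-of-bag vote uses only a fraction of the trees, and Breiman (2001) recommends growing more trees to remove the resulting bias. In the worst case this does not close the gap between $\bar L$ and $L$.

**Proposition 2.** *For both schemes there are a base learner and a distribution such that, with probability at least $1/e$, one has $L\to0$ and $\hat L\to1-1/n$ as $B\to\infty$.*

**Proof.** Let $Y=1$, and let $X$ equal a special value $\star$ with probability $1/n$. Put $p=\mathbb P(2\in r)$ and $p'=\mathbb P(2\in r\mid1\notin r)$, so that $p'>p$. The learner outputs a random constant in $\{-1,1\}$ with mean

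$$
\tfrac12(p+p')-\mathbf 1\{\star\text{ is in the bag}\}.
$$

With probability $(1-1/n)^{n-1}\ge1/e$, exactly one input equals $\star$. On this event $H=(p'-p)/2>0$. Moreover $H_i=(p-p')/2<0$ for the $n-1$ ordinary examples, and $H_i>0$ for the special one. The law of large numbers concludes the proof. ∎

A guarantee for $L$ thus needs further information. One always has

$$
|L-\bar L|\le\frac1n\sum_{i=1}^nP\big(\operatorname{sgn}F_{J_i}(X)\ne\operatorname{sgn}F_{[B]}(X)\big),
$$

and the right side can be measured on unlabeled data.

We do not know whether the factor $\sqrt{\log n}$ for Lipschitz losses in Theorem 1 is needed. The gap between Theorems 2 and 3, which is at most a factor $C\log(2\nu)$, also remains open.

## Appendix A. Proofs of Technical Lemmas

**Proof of Lemma 1.** The indicators $\mathbf 1\{j\notin r\}$ have variance $v=q(1-q)$ and a common covariance $\gamma\in[-v,0]$. Their covariance matrix has eigenvalues $v-\gamma$ and $v+(|I|-1)\gamma$, both at most $2v$. With $e_j=\operatorname{Cov}(\xi,\mathbf 1\{j\notin r\})$,

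$$
\sum_je_j^2=\operatorname{Cov}\Big(\xi,\sum_je_j\mathbf 1\{j\notin r\}\Big)\le\Big(2v\sum_je_j^2\Big)^{1/2}.
$$

Thus $\sum_je_j^2\le2v$. It remains to note that $\mathbb E[\xi\mid j\notin r]-\mathbb E\xi=e_j/q$. ∎

**Proof of Lemma 2.** For subsampling, let the kernel be the prediction of the learner, averaged over the seed and the order of the $m$ examples. Then $H_i=U_{-i}$.

For the bootstrap, a bag conditioned on $i\notin r$ consists of $n$ draws from $n-1$ indices. Its *pattern* is obtained by renaming the indices $1,2,\dots$ in order of first appearance. Given the pattern, the distinct indices form a uniform sequence without repetitions.

Take $m=\lfloor0.8n\rfloor$, and define the kernel as the mean output of the following procedure. Draw a pattern. If it has more than $m$ symbols, output 0. Otherwise order the $m$ given examples at random, substitute them into the pattern, and run the learner.

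Then $|H_i-U_{-i}|$ is at most the probability that the pattern has more than $m$ symbols. The expected number of symbols is at most $0.7n$, so this probability is at most $e^{-cn}$ by the bounded differences inequality. ∎

**Proof of Lemma 3.** The case $M=0$ is trivial. Otherwise, differentiation gives

$$
\varphi_a'(u)=\frac{Mq}2\,\mathbb E\big[\chi(a+S_{M-1}+1)-\chi(a+S_{M-1}-1)\big].
$$

Hence $-M\,\mathbb P(|a+S_{M-1}|\le1)\le\varphi_a'(u)\le0$.

By the Kolmogorov–Rogozin inequality (Rogozin, 1961), a sum of $k$ independent integer variables, none with an atom heavier than $0.9$, has no atom heavier than $C/\sqrt{k+1}$. This gives $|\varphi_a'|\le C\sqrt M$. It also gives the bound on $\varphi_0'$ when $\sqrt M|u|\le100$.

If $\sqrt M|u|>100$, split $S_{M-1}$ into two nearly equal halves. When $|S_{M-1}|\le1$, one half deviates from its mean by at least $(M-1)q|u|/4$. By Hoeffding's inequality this has probability at most $2e^{-cMu^2}$ for each half. Given that half, the other must take one of three values. Therefore

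$$
|\varphi_0'(u)|\le C\sqrt Me^{-cMu^2}\le C\sqrt Me^{-4\sqrt M|u|}.
$$

For the last claim, condition on the number $k$ of nonzero terms. The conditional mean of $\chi(S_M)$ is nonincreasing in $u$ and equals $1/2$ at $u=0$. For odd $k$ its derivative is

$$
-\frac k2\binom{k-1}{(k-1)/2}\Big(\frac{1-u^2}4\Big)^{(k-1)/2},
$$

which is at most $-c\sqrt k$ when $u^2\le1/k$. For even $k\ge2$ the conditional mean is the same as for $k-1$. Finally, $k\ge qM/2$ with probability at least $c$ by the Paley–Zygmund inequality. ∎

**Proof of Lemma 6.** We use the orthogonal decomposition of Hoeffding (1948). On an $m$-set $r$, the kernel equals $\sum_{T\subset r}\Lambda_T$, where $\Lambda_T$ depends only on $(Z_j)_{j\in T}$ and distinct terms are orthogonal. Let $v_t$ be the total second moment of the terms with $|T|=t$, so that $\sum_{t\le m}v_t\le1$. For any set $I$ of size $k\ge m$,

$$
U_I=\sum_{T\subset I,\ |T|\le m}\gamma_k(|T|)\,\Lambda_T,\qquad\gamma_k(t)=\binom mt\Big/\binom kt\le\Big(\frac mk\Big)^t .
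$$

The terms of order $t$ in $U_I$ have total second moment $\gamma_k(t)v_t$. Since $m/(n-s)\le0.81$, keeping the orders $t\le d$ proves (a).

For (b), put $\eta=s/n$, $t=|T|$ and $\kappa=|T\cap A|$. The coefficient of $\gamma_n(t)\Lambda_T$ in $D_j$ is $-1$ if $j\in T$, and $t/(n-t)$ otherwise. Its coefficient in $U_I-U_{[n]}-\sum_{j\in A}D_j$ is therefore

$$
c_T=\alpha_t\mathbf 1\{\kappa=0\}-1+\kappa-\frac{(s-\kappa)t}{n-t},
$$

where

$$
\alpha_t=\frac{\gamma_{n-s}(t)}{\gamma_n(t)}=\prod_{l=0}^{t-1}\Big(1+\frac s{n-s-l}\Big)\in[1,e^{6\eta t}].
$$

As $\eta\le0.01$ and $t\le0.8n$, we get $|c_T|\le11\eta te^{0.06t}+(\kappa-1)_+$. Over all $T$ of size $t$, the mean of $(\kappa-1)_+^2$ is at most that of $\kappa(\kappa-1)$, which is at most $t^2\eta^2$. The expectation in (b) is thus at most

$$
C\eta^2\sum_tt^2e^{0.12t}\,0.8^t\,v_t\le C\eta^2,
$$

because $0.8\,e^{0.12}<1$. ∎

## Appendix B. The Gotsman–Linial Bound

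We prove Lemma 5 by the argument credited in Section 3.2. After subtracting a small positive constant, we may assume that $p$ never vanishes. Call an ordered pair of adjacent vertices *sensitive* if $p$ has opposite signs on them. The quantity to be bounded is $\mathcal S$, the number of sensitive pairs divided by $2^K$.

Equip the real functions on the cube with the standard inner product. Let $\mathcal V_k=\{\sqrt{|p|}\,g:\deg g\le k\}$ and $\mathcal V_{-1}=\{0\}$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k\ominus\mathcal V_{k-1}$, which has rank $\binom Kk$. The symmetric matrix $M=\sum_k(k-K/2)\Pi_k$ satisfies

$$
2^{-K}\sum_{x,y}M_{xy}^2=K/4 .
$$

Split this normalized sum as $N_0+N_1+N_2$, according to whether the Hamming distance between $x$ and $y$ is $0$, $1$ or at least $2$.

Multiplication by $x_i$ is a symmetric orthogonal operator $O_i$ that maps $\mathcal V_k$ into $\mathcal V_{k+1}$. Hence $\Pi_kO_i\Pi_l=0$ when $|k-l|>1$. With the unitary matrix $E=e^{\mathrm i\pi M/2}$, comparison of blocks gives

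$$
MO_i-O_iM=\frac1{2\mathrm i}\big(EO_iE^{-1}-E^{-1}O_iE\big).
$$

This matrix has operator norm at most 1, and its entries are $M_{xy}(y_i-x_i)$. Therefore $\sum_{y:\,y_i\ne x_i}M_{xy}^2\le1/4$ for all $x$ and $i$.

Summing over $i$ and $x$ gives $N_1+2N_2\le K/4$, and hence $N_2\le N_0$. It follows that

$$
2^{-K}\sum_{x,y\text{ adjacent}}\big(\tfrac14-M_{xy}^2\big)=N_0+N_2\le2N_0, \tag{7}
$$

and every term on the left is nonnegative.

Let $G$ be multiplication by $\operatorname{sgn}p(x)\prod_ix_i$, which is also symmetric and orthogonal. Since $\prod_ix_i$ is orthogonal to all polynomials of degree less than $K$, we have $\Pi_kG\Pi_l=0$ when $k+l+d<K$.

The numbers $2^{-K}\|\Pi_kG\Pi_l\|_F^2$ thus form the joint law of two $\mathrm{Bin}(K,1/2)$ variables whose centered versions $\zeta,\zeta'$ satisfy $\zeta+\zeta'\ge-d$. Moreover

$$
2^{-K}\|MG+GM\|_F^2=\mathbb E(\zeta+\zeta')^2 .
$$

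On the diagonal and on sensitive pairs, the entries of $MG+GM$ are $\pm2M_{xy}$. With (7), this gives

$$
\frac{\mathcal S}4\le2N_0+2^{-K}\sum_{(x,y)\text{ sensitive}}M_{xy}^2\le\frac12\,\mathbb E(\zeta+\zeta')^2 .
$$

For $a\ge b$ one has $(a-b)^2\le2(a|a|-b|b|)$. Apply this to $a=\zeta+d$ and $b=-\zeta'$. Since $\zeta$ and $\zeta'$ are symmetric and $\mathbb E|\zeta|\le\sqrt K/2$,

$$
\mathbb E(\zeta+\zeta')^2+d^2\le2\,\mathbb E\big[(\zeta+d)|\zeta+d|\big]\le2d\sqrt K+2d^2 .
$$

Thus $\mathcal S\le4d\sqrt K+2d^2$, which proves the lemma when $d\le\sqrt K$. Otherwise $\mathcal S\le K\le d\sqrt K$. ∎

## References

R. F. Barber and R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.

P. Bayle, A. Bayle, L. Janson, and L. Mackey. Cross-validation confidence intervals for test error. In *NeurIPS*, 2020.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

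L. Breiman. Out-of-bag estimation. Technical report, University of California, Berkeley, 1996.

L. Breiman. Random forests. *Machine Learning*, 45, 2001.

T. Bylander. Estimating generalization error on two-class datasets using out-of-bag estimates. *Machine Learning*, 48, 2002.

L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25, 1979a.

L. Devroye and T. Wagner. Distribution-free performance bounds for potential function rules. *IEEE Transactions on Information Theory*, 25, 1979b.

J.-H. Du, P. Patil, K. Roeder, and A. K. Kuchibhotla. Extrapolated cross-validation for randomized ensembles. *Journal of Computational and Graphical Statistics*, 33, 2024.

A. Elisseeff, T. Evgeniou, and M. Pontil. Stability of randomized learning algorithms. *Journal of Machine Learning Research*, 6, 2005.

V. Feldman, S. Kale, V. Raman, K. Talwar, and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

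V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

C. Gotsman and N. Linial. Spectral properties of threshold functions. *Combinatorica*, 14, 1994.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

S. Janitza and R. Hornung. On the overestimation of random forest's out-of-bag error. *PLoS ONE*, 13, 2018.

S. Kale, R. Kumar, and S. Vassilvitskii. Cross-validation and mean-square stability. In *Innovations in Computer Science*, 2011.

D. M. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23, 2014.

A. Masegosa, S. Lorenzen, C. Igel, and Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. In *NeurIPS*, 2020.

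D. McAllester and R. Schapire. On the convergence rate of Good–Turing estimators. In *COLT*, 2000.

OpenAI. Average sensitivity of polynomial threshold functions. Preprint, 2026.

Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6, 1978.

B. A. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications*, 6, 1961.

J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.
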